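# Sharp Critical Values for the P-Value Occupation Time Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-value occupation time [PVOT] is the share of nuisance parameter values at which a level $\alpha$ test rejects. The main theorem of Hill (2015) states that $\alpha$ is a valid critical value for the PVOT. We show that this is false, and replace it when the test statistic converges to the square of a standardized Gaussian process with arbitrary covariance. The results are: (*i*) For all $\alpha$ below a universal constant, the smallest critical value that is valid for every covariance is exactly $2/3$. (*ii*) The value $9/10$ is valid for every $\alpha\le .10$, and no value below $2/3$ is valid at any level. (*iii*) For critical values just below $1/m$ and small $\alpha$, the worst case rejection probability is exactly $1-(1-\alpha)^m$. The underlying inequalities hold for any number of correlated two-sided normal tests. They improve Rüger's inequality and extend Šidák's inequality to order statistics.

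## 1 Introduction

This paper asks what share of a family of dependent tests must reject before the null hypothesis can be rejected with no adjustment of the level. Let $\mathcal T_n(\lambda)\ge0$ be a statistic for testing $H_0$, with p-value $p_n(\lambda)$. The nuisance parameter $\lambda$ lies in a compact set $\Lambda\subset\mathbb R^k$ of Lebesgue measure one. Hill (2015) studies

$$\textbf{PVOT:}\qquad \mathcal P_n^*(\alpha)\equiv\int_\Lambda I\big(p_n(\lambda)<\alpha\big)\,d\lambda .$$

His Theorem 2.1.a asserts that $\lim_n P(\mathcal P_n^*(\alpha)>\alpha)\le\alpha$ under $H_0$. This would give a test that needs neither a bootstrap nor the covariance of the limit process.

The assertion is false. In the proof of his Lemma A.1, the bound $\mathbb E[\mathcal P^i]\le\alpha$, valid for $i\geq1$, is also applied to the term $i=0$ of an exponential series. What holds in general is Markov's inequality,

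$$\limsup_n P\big(\mathcal P_n^*(\alpha)\ge r\big)\le\alpha/r. \tag{1}$$

For finitely many tests this is the bound of Rüger (1978); see also Lehmann and Romano (2005), Vovk, Wang and Wang (2022), and Gasparin and Ramdas (2024). It yields no valid critical value below one.

We show that such critical values exist when the limit is a squared Gaussian process. This case includes the test of omitted nonlinearity in Hill (2015, Section 3.2). The corrected rule is

$$\textbf{PVOT Test:}\quad\text{reject } H_0\text{ if }\mathcal P_n^*(\alpha)\ge r .$$

First, $r=2/3$ gives asymptotic level $\alpha$ for all small $\alpha$, and no smaller $r$ does. Second, $r=9/10$ gives asymptotic level $\alpha$ at all conventional levels. Third, for $r=1/m$ and small $\alpha$, the bound $m\alpha$ in (1) can be replaced by $1-(1-\alpha)^m$.

The closest Gaussian results concern other statistics or a fixed number of tests. Šidák (1967) treats the smallest p-value. Ristl et al. (2016, Theorem 2) show that two out of three *one-sided* normal tests reject with probability at most $\alpha$, for $\alpha\le 1/2$. Zhang (2026) proves the Simes inequality for two-sided normal tests below a level that depends on the number of tests. Applied to a single order statistic, that inequality gives Rüger's bound. Like Zhang, we argue by contradiction, group statistics on the scale of Hüsler and Reiss (1989), and compare lost and gained rejections. A continuum of tests, however, requires constants that do not depend on the number of tests. We obtain them from Gaussian isoperimetry and its stability.

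Section 1.1 gives counterexamples, Section 2 states the results, and Section 3 concludes. Proofs are in the Appendix.

### 1.1 Examples

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Throughout, $c$ and $\alpha$ are linked by $\alpha=2\bar\Phi(c)$.

**Example 1.1 (Gaussian Limits).** Let $\mathcal T_n(\lambda)=(\xi_1\cos\pi\lambda+\xi_2\sin\pi\lambda)^2$ on $[0,1]$, where $\xi\sim N(0,I_2)$, and use $\chi^2(1)$ p-values. The PVOT equals $(2/\pi)\arccos(c/\|\xi\|)$ when $\|\xi\|>c$, and zero otherwise. Hence

$$P(\mathcal P_n^*(\alpha)>\alpha)=\exp\{-c^2/(2\cos^2(\pi\alpha/2))\},$$

which is $.145$ at $\alpha=.05$. If instead the process takes independent values on 19 intervals, each longer than $.05$, the probability is at least $1-.95^{19}>.62$.

**Example 1.2 (General Limits).** Fix $r<1$ and $\alpha<\beta<\min\{1,\alpha/r\}$. With probability $\beta$, let $p_n(\lambda)$ be $2\beta$ times the distance from $\lambda$ to a uniform random point of $\mathbb R/\mathbb Z$. Otherwise let it be constant in $\lambda$ and uniform on $(\beta,1)$. Each $p_n(\lambda)$ is uniform, and $\mathcal T_n=1-p_n$ satisfies Hill's Assumption 1. Yet $\mathcal P_n^*(\alpha)=\alpha/\beta>r$ with probability $\beta$. Thus (1) cannot be improved without restricting the limit process.

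## 2 Asymptotic Theory

We take $\mathcal T_n$ and $p_n$ to be jointly measurable, and write $\Rightarrow^*$ for weak convergence in $l_\infty(\Lambda)$.

**Assumption 1 (weak convergence).** *Let $H_0$ be true.*

*a. $\{\mathcal T_n(\lambda)\}\Rightarrow^*\{\mathcal Z(\lambda)^2\}$, where $\mathcal Z$ is a Gaussian process with mean zero, variance one and continuous sample paths.*

*b. $\sup_{\lambda}|p_n(\lambda)-2\bar\Phi(\mathcal T_n(\lambda)^{1/2})|\overset{p}{\to}0$.*

**Theorem 2.1.** *There is a universal constant $\alpha_1>0$ such that the following hold under Assumption 1.*

*a. If $\alpha\le\alpha_1$, then $\limsup_nP(\mathcal P_n^*(\alpha)\ge2/3)\le\alpha$.*

*b. If $\alpha\le.10$, then $\limsup_nP(\mathcal P_n^*(\alpha)\ge9/10)\le\alpha$.*

*c. Both bounds are attained when $\mathcal Z(\lambda)$ does not depend on $\lambda$.*

*d. For every $\alpha\in(0,1)$ and $r\in(0,2/3)$, some sequence satisfying Assumption 1 has $\lim_nP(\mathcal P_n^*(\alpha)>r)>\alpha$.*

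**Remark 1.** For one-sided normal tests, validity of every $r>1/2$ is immediate from the isoperimetric inequality (Lemma A.2.a). Two-sided tests differ because rejections of opposite signs can combine. By (d), this makes the simple majority invalid at every level.

Smaller critical values require a correction, which we identify near each $1/m$.

**Theorem 2.2.** *For each integer $m\ge2$ there are $\alpha_m,\varepsilon_m>0$, depending only on $m$, such that the following hold under Assumption 1.*

*a. If $\alpha\le\alpha_m$ and $r\ge1/(m+\varepsilon_m)$, then*
$$\limsup_nP(\mathcal P_n^*(\alpha)\ge r)\le1-(1-\alpha)^m .$$

*b. If also $r<1/m$, some sequence attains this bound.*

*c. For every $\alpha\in(0,1)$ and $0<r<1/(m+1/2)$, some sequence violates it.*

The upper bounds follow from an inequality for normal vectors.

**Theorem 2.3.** *There are constants $c_m$ and $\varepsilon_m>0$, depending only on $m$, with the following property. Let $Z_1,\dots,Z_J$ be jointly normal with standard marginals, and let $\mu_i\ge0$ sum to one. Then*
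$$P\Big(\sum_{i}\mu_iI(|Z_i|>c)\ge r\Big)\le1-(1-\alpha)^m$$
*in each of these cases:*

*a. $m=1$, $r=2/3$ and $c\ge c_1$;*

*b. $m=1$, $r=9/10$ and $c\ge1.64$;*

*c. $m\ge2$, $r=1/(m+\varepsilon_m)$ and $c\ge c_m$.*

**Remark 2.** By (c), the $k$th smallest of $mk$ two-sided normal p-values satisfies $P(p_{(k)}<\alpha)\le1-(1-\alpha)^m$ for small $\alpha$, uniformly in $k$ and in the correlation matrix. Equality holds for $m$ independent groups of $k$ identical statistics. The case $k=1$ is Šidák's inequality.

**Remark 3.** To reach level $\alpha$ through (1), the pointwise tests must be run at level $r\alpha$. Theorem 2.1 allows level $\alpha$, which enlarges the rejection region. The corrected test is consistent whenever $P(p_n(\lambda)<\alpha)\to1$ on a set of measure greater than $r$. Indeed, the expected measure of the non-rejecting part of that set tends to zero by dominated convergence. Conditional moment tests that are consistent for almost every $\lambda$ therefore remain consistent.

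## 3 Conclusion

With a squared Gaussian limit, the PVOT has a critical value that does not depend on the covariance, and at small levels the best such value is $2/3$. We have not computed $\alpha_m$ or $\varepsilon_m$. At conventional levels we prove only that the best critical value lies between $2/3$ and $9/10$. For $m\ge2$ we do not know whether $\varepsilon_m$ can be taken equal to its upper bound $1/2$.

## A Appendix: Proofs

Let $x$ be a standard normal vector of dimension at least two, with law $\gamma$. For a unit vector $v$ put $Z_v=\langle v,x\rangle$ and $H_v=\{|Z_v|>c\}$. A weighted normal family is represented by a finitely supported measure $\mu$ on unit vectors. Write

$$X^\pm=\mu\{v:\pm Z_v>c\},\qquad X=X^++X^- .$$

A subscript on $X$ indicates that a subset or a smaller measure is used.

Let $\theta(u,v)=\arccos|\langle u,v\rangle|$, a metric on lines. The *cap* with center $u$ and radius $R$ is $\{v:\theta(u,v)\le R\}$. Replacing $v$ by $-v$ does not change $X$. To *orient by $u$* is to choose signs so that $\langle u,v\rangle\ge0$. Given $u$, we write $x=Z_uu+w$ with $w\perp u$. The letter $C$ denotes constants that depend at most on $m$.

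We use the standard bounds

$$c\alpha\le2\phi(c)\le(c+1/c)\alpha,\qquad\bar\Phi(t)\le\bar\Phi(c)e^{-(t^2-c^2)/2}\quad(t\ge c). \tag{A.1}$$

For $\theta=\theta(u,v)>0$ define

$$q_\theta(t)\equiv P(H_v\mid Z_u=t)=\bar\Phi\Big(\frac{c-t\cos\theta}{\sin\theta}\Big)+\bar\Phi\Big(\frac{c+t\cos\theta}{\sin\theta}\Big),$$

which is nondecreasing in $t\ge0$. Put $q_0(t)=I(|t|>c)$ and

$$g(\theta)\equiv q_\theta(c)=\bar\Phi(c\tan(\theta/2))+\bar\Phi(c\cot(\theta/2)).$$

**Lemma A.1.** *Let $c\ge1$ and $\theta=\theta(u,v)>0$.*

*a. $g$ decreases in $\theta$ and in $c$, and $P(H_u\cap H_v)\le2\alpha g(\theta)$.*

*b. If $t\ge c\ge4$, then $q_\theta(t)\le\frac12-\frac1{10}\min\{c\theta,1\}+(t-c)/\theta$.*

*c. $P(H_v\setminus H_u)\le\theta e^{-c^2/2}/\pi\le Cc\alpha\theta$.*

*d. If the ordinary angle between $u$ and $v$ is at most $2\psi<\pi$, then*
$$P(Z_u>c,\,Z_v<-c)\le\min\Big\{\bar\Phi(c/\sin\psi),\ \frac{2\phi(c)}{c}\sin^2\psi\,\bar\Phi(c\cot\psi)\Big\}.$$

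*e. If $\theta\le R\le1$ and $2cR^2\le h\le c$, then*
$$P\big(H_u\triangle H_v,\ \big||Z_u|-c\big|>h\big)\le Cc\alpha Re^{-h^2/(8R^2)}.$$

**Proof.** (a) Put $z=\tan(\theta/2)\le1$. Then $dg/dz\le0$ because $c^2(z^{-2}-z^2)/2\ge\log z^{-2}$. Monotonicity in $c$ is clear. Next, $P(H_u\cap H_v)=2P(|Z_v|>|Z_u|>c)$, and $P(|Z_v|>t\mid Z_u=t)\le g(\theta)$ for $t\ge c$.

(b) For $\theta\le1/c$ we have $g(\theta)\le\bar\Phi(c\theta/2)+\theta/c\le1/2-c\theta/10$. Now use (a) and $q_\theta'\le1/\theta$.

(c), (d) If the ordinary angle is $\omega$, polar coordinates give
$$P(Z_u>c,\,Z_v<-c)=\frac1\pi\int_0^{\omega/2}e^{-c^2/(2\sin^2y)}\,dy .$$
For $v$ oriented by $u$, the difference of the cases $\omega=\pi$ and $\omega=\pi-\theta$ gives $P(Z_v>c\ge Z_u)\le\theta e^{-c^2/2}/(2\pi)$. This proves (c). The substitution $z=\cot y$ gives the second bound in (d). The first holds because $Z_u-Z_v$ has standard deviation at most $2\sin\psi$.

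(e) Orient $v$ by $u$. Given $Z_v=c+y$ with $y>0$, the probability that $Z_u<c-h$ is at most $\bar\Phi((h+y)/(2R))$. Integrating over $y$ bounds $P(H_v,|Z_u|<c-h)$. For the other part, exchange $u$ and $v$ and replace $c$ by $c+h$. QED.

We use three published results.

1. *Šidák (1967).* For any unit vectors, $P(\bigcup_{j\le m}H_{u_j})\le1-(1-\alpha)^m$.
2. *Borell (1975); Sudakov and Tsirelson (1974).* The open $t$-neighborhood $A_t$ of a Borel set $A$ satisfies $\Phi^{-1}(\gamma(A_t))\ge\Phi^{-1}(\gamma(A))+t$.
3. *Barchiesi, Brancolini and Julin (2017).* If $\gamma(A)=\Phi(b)$, some half-space $H$ of the same measure satisfies
$$\gamma(A\triangle H)^2\le C(1+b^2)\,\phi(b)\,\{\operatorname{Per}(A)-\phi(b)\}. \tag{A.2}$$
Here $\operatorname{Per}$ is Gaussian perimeter, normalized so that $\operatorname{Per}(H)=\phi(b)$, and $C$ does not depend on the dimension.

**Lemma A.2.** *Let $A$ be a Borel set with $\|x+y\|\ge2c$ for all $x,y\in A$. Then:*

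*a. $\gamma(A)\le\bar\Phi(c)$.*

*b. If $c\ge2$, $\epsilon>0$ and $\gamma(A)\ge(1-\epsilon)\bar\Phi(c)$, some $u$ satisfies $\gamma(A\setminus\{Z_u>c\})\le Cc^2\epsilon^{1/4}\alpha$.*

**Proof.** The sets $A_c$ and $-A_c$ are disjoint, so $\gamma(A_c)\le1/2$. Isoperimetry gives (a).

For (b) we may assume $c^2\epsilon^{1/4}\le1$. Then $\gamma(A)\ge\bar\Phi(c+\epsilon)$ by (A.1). By isoperimetry, $b(t)=\Phi^{-1}(\gamma(A_t))$ satisfies
$$t-c-\epsilon\le b(t)\le t-c\qquad(0<t\le c).$$
Hence $b'(t)\le1+\sqrt\epsilon$ on a subset of $(0,\sqrt\epsilon)$ with positive measure. By the coarea formula, $\operatorname{Per}(A_t)=\phi(b(t))b'(t)$ for almost every $t$. Choose $t$ with both properties, and note that $\phi(b(t))\le C\phi(c)$. Then (A.2) gives $u$ with
$$\gamma(A_t\setminus\{Z_u>-b(t)\})\le Cc\phi(c)\epsilon^{1/4}.$$
Replacing $-b(t)$ by $c$ costs at most $C\phi(c)\sqrt\epsilon$. QED.

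The next lemma says that tests which reach the critical value almost simultaneously must be almost identical.

**Lemma A.3.** *Fix $u$, and let $\mu$ have mass at most 2. Let $T(w)$ be a random set of support points with $\langle u,v\rangle\ge1/\sqrt2$, and let $\mathbb E\mu(T)\ge1/4$. Suppose there are $t(w)\in[c-h,c+h]$ and $\Delta(w)\ge0$ such that*
$$c\le\langle v,t(w)u+w\rangle\le c+\Delta(w)\qquad\text{for all }v\in T(w).$$
*If $\eta,R>0$ and $\mathbb E\Delta\le\eta^2R$, then some cap of radius $R$ has mass at least $\mathbb E\mu(T)-C(h+\eta)$.*

**Proof.** Suppose $\theta(v,v')>R$, so that $\|v-v'\|\ge R/2$. If $v,v'\in T$ and $\Delta\le\eta R$, then
$$|\langle v-v',cu+w\rangle|\le(2\eta+h)\|v-v'\| .$$
On $\{\langle u,v\rangle\ge1/\sqrt2\}$, the $u$-coordinate of a unit vector is a 1-Lipschitz function of its projection on $u^\perp$. The normal variable on the left therefore has standard deviation at least $\|v-v'\|/\sqrt2$. Since $P(\Delta>\eta R)\le\eta$, we obtain $P(v,v'\in T)\le C(h+\eta)$.

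Let $Q$ be the largest mass of a cap of radius $R$. Summing over pairs,
$$(\mathbb E\mu(T))^2\le\mathbb E[\mu(T)^2]\le Q\,\mathbb E\mu(T)+C(h+\eta).\qquad\text{QED.}$$

### Proof of Theorem 2.3.a

Suppose the claim fails. Then along a sequence $c\to\infty$ there are probability measures $\mu$ for which $\mathcal E=\{X\ge2/3\}$ has $P(\mathcal E)>\alpha$. All statements below hold far enough along this sequence.

Choose $u$ to minimize $P(\mathcal E\setminus H_u)$, and call the minimum $\delta\alpha$. Then $\delta>0$ and $P(H_u\setminus\mathcal E)<\delta\alpha$. We will construct a better center than $u$.

Orient by $u$, and put
$$\theta_v=\theta(u,v),\qquad s=\int\min\{\theta_v,1/c\}\,d\mu(v).$$
Then $0<s\le1/c$, since $s=0$ would give $\mathcal E=H_u$. Write $O(s^\infty)$ for a quantity that is $O(s^K)$ for every fixed $K$.

We distinguish two cases. In case I, $s<1/(100c)$, and we let $B=\{v:\theta_v\le100s\}$. In case II, $s\ge1/(100c)$, and we let $B$ be the whole support. In both cases $\mu(B)\ge.99$.

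Put $N(w)=\mu\{v:\langle v,w\rangle<-c\}$, so that $X^-(tu+w)\le N(w)$ for $t\ge0$. Using $\bar\Phi(y)\le1/y$ for the first bound and Markov's inequality for the second,

$$\mathbb EN\le s,\qquad P(N\ge1/6)\le7\max_{v\in B}\bar\Phi(c/\sin\theta_v)=O(s^\infty). \tag{A.3}$$

**Step 1: $\delta=O(s^\infty)$.** Let $A=\{X^+>1/2\}$. For any $x,y\in A$ some $v$ has both $\langle v,x\rangle>c$ and $\langle v,y\rangle>c$. Hence $A$ satisfies the hypothesis of Lemma A.2. On $F=\mathcal E\setminus(A\cup-A)$, both $X^+$ and $X^-$ are at least $1/6$.

In case I, $X_B^+X_B^-\ge.02$ on $F$. Lemma A.1.d gives $P(F)\le C\bar\Phi(c/\sin(100s))$.

In case II, let $B'=\{v:\theta_v\le\pi/4\}$. We have $\int P(\mathcal E\cap H_v)\,d\mu\ge2\alpha/3$, so $P(\mathcal E\cap H_u)\ge2\alpha/3$ by the choice of $u$. By Lemma A.1.a,
$$(2/3-\mu(B'))\,P(\mathcal E\cap H_u)\le2\alpha g(\pi/4)=o(\alpha).$$
Thus $\mu(B')\ge.6$. On $F$ it follows that $X_{B'}\ge1/4$, and so $X_{B'}^+X^-+X_{B'}^-X^+\ge1/24$. The pairs of vectors involved have ordinary angle at most $3\pi/4$. Hence $P(F)\le C\bar\Phi(c/\sin(3\pi/8))$.

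In both cases (A.1) gives $P(F)=\alpha\,O(s^\infty)$. Since $\gamma(A)\ge(\alpha-P(F))/2$ and $c\le1/s$, Lemma A.2.b gives $u'$ with $P(\mathcal E\setminus H_{u'})=\alpha\,O(s^\infty)$. This proves the step.

Now define
$$\ell=\delta/c,\qquad R_1=\ell/s^2,\qquad h=\ell/s^3 .$$
Then $ch=O(s^\infty)$, so $\phi$ is of order $c\alpha$ on $[c-h,c+h]$. The bound $P(H_u\setminus\mathcal E)<\delta\alpha$ gives

$$\int_c^{c+h}P(tu+w\notin\mathcal E)\,dt\le C\ell . \tag{A.4}$$

**Step 2: $\mathcal E$ has little mass in $\{|Z_u|<c-h\}$.** By (A.4), some $t\in[c,c+\ell/s]$ has $P(tu+w\notin\mathcal E)\le Cs$. Let $\mathcal C=\{v:\theta_v\le R_1\}$. Applying Lemma A.1.b outside $\mathcal C$,
$$\frac23-Cs\le\int q_{\theta_v}(t)\,d\mu\le\frac{1+\mu(\mathcal C)}2-\frac{c(s-R_1)}{10}+s .$$
Since $c\to\infty$, this gives $\mu(\mathcal C)\ge1/3+s$. Hence $X_{\mathcal C}\ge s$ on $\mathcal E$. By Markov's inequality and Lemma A.1.e,

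$$P(\mathcal E,\ |Z_u|<c-h)\le Cs^{-1}c\alpha R_1e^{-1/(8s^2)}=\delta\alpha\,O(s^\infty). \tag{A.5}$$

**Step 3: reflection.** Let $\tau(w)$ be the least $t\in[c-h,c+h]$ such that
$$\mu\{v:\langle v,tu+w\rangle\ge c\}+N(w)\ge2/3,$$
and put $\tau(w)=c+h$ if there is none. If $t\ge c-h$ and $tu+w\in\mathcal E$, then $t\ge\tau(w)$. Since $\mathcal E=-\mathcal E$, (A.5) gives
$$\bar\Phi(c)<\mathbb E\bar\Phi(\tau)+\delta\alpha\,O(s^\infty).$$
Expanding $\bar\Phi$ at $c$,

$$\mathbb E\tau-c\le Cch^2+\ell\,O(s^\infty)=\ell\,O(s^\infty). \tag{A.6}$$

Define
$$S(w)=\{v:\langle v,\tau(w)u+w\rangle\ge c\},\qquad T=S(w)\cap S(-w),\qquad D=\tau(w)+\tau(-w)-2c .$$
For $v\in T$, the inner products with $\tau(w)u+w$ and $\tau(-w)u-w$ are both at least $c$, and their sum is $(2c+D)\cos\theta_v$. Hence

$$c\le\langle v,\tau(w)u+w\rangle\le c+D,\qquad\cos\theta_v\ge c/(c+h)\qquad(v\in T). \tag{A.7}$$

Let $V$ be the set of support points in neither $S(w)$ nor $S(-w)$. If both $\tau(w)$ and $\tau(-w)$ are less than $c+h$, inclusion and exclusion give

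$$\mu(T)\ge1/3+\mu(V)-N(w)-N(-w). \tag{A.8}$$

If $D<0$, then (A.8) applies, while $T$ is empty by (A.7). So $P(D<0)=O(s^\infty)$ by (A.3). Since $|D|\le2h$, (A.6) now yields
$$\mathbb E|D|=\ell\,O(s^\infty).$$

**Step 4: a better center.** If $\tau(w)=c+h$, then $tu+w\notin\mathcal E$ for all $t\in[c,c+h)$. So $P(\tau=c+h)\le Cs^3$ by (A.4). For $\theta_v>h/s$, Lemma A.1.b gives
$$P(v\in V)\ge1-2q_{\theta_v}(c+h)\ge\tfrac15\min\{c\theta_v,1\}-2s .$$
Hence $\mathbb E\mu(V)\ge cs/5-Cs$. By (A.3) and (A.8),
$$\mathbb E\mu(T)\ge1/3+cs/5-Cs .$$

In view of (A.7), Lemma A.3 applies with $\Delta=|D|$, $\eta=s$ and some $R=\ell\,O(s^\infty)$. It gives a cap of radius $R$ with mass at least $1/3+cs/5-Cs\ge1/3+s$. Let $u'$ be its center. On $\mathcal E$, this cap contributes at least $s$ to $X$. By Lemma A.1.c,
$$P(\mathcal E\setminus H_{u'})\le Cc\alpha R/s=\delta\alpha\,O(s^\infty)<\delta\alpha .$$
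This contradicts the choice of $u$. QED.

### Proof of Theorem 2.3.b

Let $c\ge1.64$ and $\mathcal E=\{X\ge.9\}$, and suppose $P(\mathcal E)>\alpha$. By (A.1), $2\phi(c)\le1.372\,c\alpha$.

Let $2\psi$ be the least $\theta$-diameter of a set of mass at least $.65$, and put $\sigma=\sin\psi$. Then $\psi>0$, since otherwise $\mathcal E$ lies in a single $H_v$. Let $R\le2\psi$ be the least radius of a cap of mass at least $.3$. We derive incompatible upper and lower bounds on $R$.

**Step 1: $\psi\le27^\circ$.** We have $\int P(\mathcal E\setminus H_v)\,d\mu\le.1\,P(\mathcal E)$. So the vectors with $P(\mathcal E\setminus H_v)\le\frac27P(\mathcal E)$ have mass at least $.65$. Any two of them satisfy $P(H_v\cap H_{v'})\ge3\alpha/7$. On the other hand,
$$2g(54^\circ)\le2\{\bar\Phi(.835)+\bar\Phi(3.21)\}<.41<3/7 .$$
Lemma A.1.a gives the claim. In particular $\sigma\le.454$.

**Step 2: upper bound.** Take a measure $\nu\le\mu$ of mass $.65$ whose support has diameter $2\psi$, and orient it by one of its support points. Its ordinary angles are then at most $4\psi<\pi-2\psi$, hence at most $2\psi$.

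Let $A=\{X_\nu^+\ge.475\}$. For $x,y\in A$, the vectors with $\langle v,x+y\rangle>2c$ have mass at least $.3$. Therefore $\|x+y\|\ge2c/\cos R$. By Lemma A.2.a and (A.1),
$$P(A\cup-A)\le2\bar\Phi(c/\cos R)\le\alpha e^{-c^2R^2/2}.$$

On $\mathcal E$ we have $X_\nu\ge.55$. Hence $X_\nu^+X_\nu^-\ge.075\times.475$ on $\mathcal E\setminus(A\cup-A)$. Now $.65^2/(.075\times.475)<12$ and $c\cos\psi\ge1.46$. So Markov's inequality and Lemma A.1.d give

$$1-e^{-c^2R^2/2}<16.5\,\sigma^2\,\bar\Phi(1.46/\sigma)\le.06\,\sigma^4 . \tag{A.9}$$

The last step uses $y^2\bar\Phi(y)\le y\phi(y)\le.0075$ for $y\ge3.21$.

**Step 3: lower bound.** Let $u$ be the center of a cap of radius $R$ and mass at least $.3$. On $\mathcal E$, at least two thirds of its mass rejects. By Lemma A.1.c,
$$P(\mathcal E\setminus H_u)\le1.5\,Re^{-c^2/2}/\pi\le.822\,cR\alpha .$$

By the minimality of $\psi$, the vectors with $\theta=\theta(u,v)\ge\psi$ have mass at least $.35$. For these vectors and $c<t<c/\cos\psi$ we have $q_\theta(t)\le.5001$. Indeed, $q_\theta(t)\le1/2+\bar\Phi(3.95)$ if $\theta\le45^\circ$, and $q_\theta(t)\le\bar\Phi(.33)+\bar\Phi(1.64)$ otherwise.

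Take a portion of these vectors with mass exactly $.35$. Given $Z_u=t$, its non-rejecting mass lies in $[0,.35]$ and has mean at least $.35\times.4999$. It therefore exceeds $.1$ with probability at least $.299$. By (A.1),
$$P(H_u\setminus\mathcal E)\ge.299\,\alpha\,\big(1-e^{-1.34\sigma^2}\big)\ge.343\,\sigma^2\alpha .$$

Since $P(\mathcal E\setminus H_u)>P(H_u\setminus\mathcal E)$, we get $cR\ge.41\sigma^2$. The left side of (A.9) is then at least $.08\sigma^4$, a contradiction. QED.

### Proof of Theorem 2.3.c

Suppose the claim fails, and divide the weights by $r$. We obtain a sequence with $c\to\infty$ and total mass $m+o(1)$, for which $\mathcal E=\{X\ge1\}$ has $P(\mathcal E)>1-(1-\alpha)^m$. The nonnegative variable $X-I(\mathcal E)$ then has mean $o(\alpha)$.

**Step 1: there are $m$ clusters.** Put $d=c\theta$. Uniformly in $\theta$ and $y\in(0,2]$,

$$q_\theta(c+y/c)=\Phi(y/d-d/2)+o(1), \tag{A.10}$$

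where $\Phi(y/0)=1$. For $d\le\sqrt c$ this follows by expanding $\cot\theta$ and $\tan(\theta/2)$. For $d>\sqrt c$ both sides are $o(1)$.

Next,
$$\int\mathbb E\big[|X-1|\,I(H_v)\big]\,d\mu(v)=\mathbb E\big[X|X-1|\big]=o(\alpha).$$
Condition on $Z_v=c+y/c$, and write $d=c\theta(v,v')$. It follows that
$$\int_0^2\Big|\int\Phi(y/d-d/2)\,d\mu(v')-1\Big|\,dy=o(1),$$
uniformly for $v$ in a set $G$ whose complement has mass $o(1)$.

The integral of $\Phi(y/d-d/2)$ over $y\in[1,2]$, minus that over $[0,1]$, is nonnegative. It is bounded away from zero for $d$ in compact subsets of $(0,\infty)$. Hence, for some $L\to\infty$ sufficiently slowly and uniformly in $v\in G$,
$$\mu\{v':1/L<d\le L\}=o(1),\qquad\mu\{v':d\le1/L\}=1+o(1).$$
We can therefore pick, one at a time, $m$ points of $G$ at mutual distances greater than $L/c$. The caps of radius $1/(Lc)$ around them carry all but $o(1)$ of the mass, so they contribute at least $1/2$ to $X$ on $\mathcal E$. By Lemma A.1.c, the $m$ events $H_v$ at these points cover $\mathcal E$ up to probability $o(\alpha)$.

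Now choose $u_1,\dots,u_m$ to minimize $P(\mathcal E\setminus U)$, where $H_j=H_{u_j}$ and $U=\bigcup_jH_j$. Call the minimum $\delta\alpha$, so that $\delta\to0$. Šidák's inequality gives $P(U)<P(\mathcal E)$. Hence $\delta>0$ and $P(U\setminus\mathcal E)<\delta\alpha$.

Also $P(U)=m\alpha-o(\alpha)$, so $P(H_i\cap H_j)=o(\alpha)$ for $i\ne j$. By (A.10), $\theta_*=\min_{i\ne j}\theta(u_i,u_j)$ satisfies $c\theta_*\to\infty$, and
$$p\equiv\sup\{q_\theta(t):\theta\ge\theta_*/2,\ 0\le t\le c+1/c\}\to0 .$$
Choose $K\to\infty$ with $K^4(\delta+p)\to0$. Put $\ell=\delta/c$, $R=K^2\ell$ and $h=K^3\ell$. Let $\mathcal C_j$ be the cap with center $u_j$ and radius $R$. These caps are disjoint. Write $X_j=X_{\mathcal C_j}$.

**Step 2: $\mu(\mathcal C_j)=1+o(1)$.** As in (A.4), there are $t_j\in[c,c+K\ell]$ with

$$\int q_{\theta(u_j,v)}(t_j)\,d\mu(v)\ge1-C/K . \tag{A.11}$$

Each $v$ is at distance less than $\theta_*/2$ from at most one center. Thus $\sum_jq_{\theta(u_j,v)}(t_j)\le1+o(1)$ for all $v$. By Lemma A.1.b, this sum is at most $1/2+o(1)$ outside the caps. Summing (A.11) over $j$ shows that the mass outside the caps is $o(1)$. Then (A.11) gives $\mu(\mathcal C_j)\ge1-o(1)$ for each $j$. The total mass is $m+o(1)$, which proves the step.

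**Step 3: the clusters can be treated separately.** Let $i\ne j$, $v\in\mathcal C_j$ and $v'\in\mathcal C_i$. Split according to whether $\big||Z_{u_j}|-c\big|>h$, and use Lemma A.1.e:

$$P\big((H_v\triangle H_j)\cap H_{v'}\big)\le Cc\alpha\big(Re^{-K^2/8}+hp\big)=o(\delta\alpha). \tag{A.12}$$

Put $b=1/(20m)$. Call $j$ *irregular* at $x$ if $\mu\{v\in\mathcal C_j:x\in H_v\triangle H_j\}\ge b$. Let $F$ be the event that some $j$ is irregular and some $i\ne j$ has $X_i\ge b$ or $x\in H_i$. By (A.12) and Markov's inequality, $P(F)=o(\delta\alpha)$.

Let $A_j=\{X_j\ge.9\}$. We claim that, outside $F$,

$$I(\mathcal E)\le I\Big(\bigcup_jA_j\Big),\qquad I(\mathcal E)-I(U)\le\sum_j\{I(A_j)-I(H_j)\}. \tag{A.13}$$

If no index is irregular, then $I(A_j)=I(H_j)$ for every $j$, and $X\le mb+o(1)<1$ outside $U$. If $j$ is irregular, then every $i\ne j$ has $X_i<b$ and $x\notin H_i$, so $x\in\mathcal E$ forces $x\in A_j$. This proves (A.13). Taking expectations,

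$$\sum_j\{P(A_j)-\alpha\}\ge-o(\delta\alpha). \tag{A.14}$$

Orient $\mathcal C_j$ by $u_j$. Since $\mu(\mathcal C_j)<1.1$, Lemma A.2.a gives $P(X_j^+\ge.55)\le\alpha/2$. On $A_j$, either one of $X_j^\pm$ is at least $.85$, or both exceed $.05$. By Lemma A.1.d, the latter event has probability at most $C\bar\Phi(c/\sin R)\le C\alpha R^2=o(\delta\alpha)$. Thus
$$P(A_j)-\alpha\le-2P(.55\le X_j^+<.85)+o(\delta\alpha).$$
Combining this with (A.14) gives, for each $j$,

$$P(.55\le X_j^+<.85)=o(\delta\alpha). \tag{A.15}$$

**Step 4: better centers.** Fix $j$ and write $x=tu_j+w$. For $v\in\mathcal C_j$ we have $Z_v>c$ exactly when $t>t_v$, where
$$t_v=(c-\langle v,w\rangle)/\langle v,u_j\rangle .$$
Let $\tau_1$ and $\tau_2$ be the least $t$ at which $\mu\{v\in\mathcal C_j:t_v\le t\}$ reaches $.55$ and $.85$, respectively.

Each $t_v$ has mean within $cR^2=o(h)$ of $c$, and standard deviation at most $2R=o(h)$. By Markov's inequality, the event $\Gamma=\{\tau_1,\tau_2\in[c-h,c+h]\}$ has probability $1-o(1)$. On $\Gamma$ put
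$$T=\{v\in\mathcal C_j:\tau_1\le t_v\le\tau_2\},\qquad t(w)=\tau_2,\qquad\Delta=\tau_2-\tau_1 .$$
Outside $\Gamma$ put $T=\emptyset$, $t(w)=c$ and $\Delta=0$. Then $\mathbb E\mu(T)\ge.3-o(1)$. The event in (A.15) occurs whenever $\tau_1<t<\tau_2$, so $\mathbb E\Delta=o(\ell)$.

Apply Lemma A.3 to the restriction of $\mu$ to $\mathcal C_j$, with a small fixed $\eta$. It gives a cap of radius $o(\ell)$, with center $u_j'$, that contains mass at least $.2$ from $\mathcal C_j$. On $A_j$ this cap contributes at least $.05$ to $X_j$. By Lemma A.1.c, $P(A_j\setminus H_{u_j'})=o(\delta\alpha)$. Then (A.13) yields
$$P\Big(\mathcal E\setminus\bigcup_jH_{u_j'}\Big)=o(\delta\alpha),$$
which contradicts the minimality of $\delta$. QED.

### Proof of Theorems 2.1 and 2.2

**Upper bounds.** Take $\alpha_m=2\bar\Phi(c_m+1)$, and note that $\alpha\le.10$ implies $c>1.64$. Fix a small $\epsilon>0$. Partition $\Lambda$ into finitely many Borel cells, with measures $\mu_i$ and chosen points $\lambda_i$. Make the cells so small that, with probability at least $1-\epsilon$, $|\mathcal Z|$ oscillates by less than $\epsilon$ on every cell.

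By Assumption 1.b, with probability tending to one, $p_n(\lambda)<\alpha$ implies $\mathcal T_n(\lambda)^{1/2}>c-\epsilon$ for all $\lambda$. Assumption 1.a and the portmanteau theorem for closed sets give
$$\limsup_nP(\mathcal P_n^*(\alpha)\ge r)\le\epsilon+P\Big(\sum_i\mu_iI\big(|\mathcal Z(\lambda_i)|\ge c-2\epsilon\big)\ge r\Big).$$
Apply Theorem 2.3 at $c-2\epsilon$ and let $\epsilon\downarrow0$. This proves 2.1.a, 2.1.b and 2.2.a. If $\mathcal Z$ is constant in $\lambda$, then $\mathcal P_n^*(\alpha)\overset{d}{\to}I(|\mathcal Z|>c)$, which proves 2.1.c.

**Lower bounds.** It suffices to construct finite weighted families. Such a family is a step function $v(\lambda)$ from $[0,1]$ to the unit sphere. Make it continuous by changing it on a set of small measure. Since the original $X$ takes finitely many values, a small enough change does not shrink $\{X>r\}$. Then $\mathcal T_n(\lambda)=\langle v(\lambda),x\rangle^2$, with exact p-values, satisfies Assumption 1.

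For 2.2.b, use $m$ independent variables of weight $1/m$.

For 2.1.d and 2.2.c, let $m\ge1$ and $1/r>m+1/2$. Choose $b$ slightly greater than $1/m$, and put $a=1/(mr)-b$. Then $a>0$, $a+b/2>1$ and $mb>1$. Let $\xi_j,\zeta,e_i$ be independent standard normal variables. For $j\le m$ and $i\le J$, give weight $ra$ to $\xi_j$, and weight $rb/(2J)$ to each of the two variables
$$\xi_j\cos\theta+\frac{e_i\pm\zeta}{\sqrt2}\,\sin\theta .$$
The weights sum to one. As $J\to\infty$, almost surely
$$X/r\to\sum_{j\le m}\big\{aI(|\xi_j|>c)+b\,f(\xi_j,\zeta)\big\}.$$
Here $f(t,z)=P(|t\cos\theta+Y\sin\theta|>c)$, and $Y$ is the equal mixture of $N(\pm z/\sqrt2,\,1/2)$.

The variable $Y$ is symmetric with density below one. Hence $f(t,z)\ge1/2-c\tan(\theta/2)$ for all $z$ and all $|t|>c$. Fix $\theta>0$ so small that the limit of $X/r$ exceeds one whenever $\max_j|\xi_j|>c$. This event has probability $1-(1-\alpha)^m$.

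Moreover, $f(t,z)\to1$ as $|z|\to\infty$, uniformly in $|t|\le c$. Since $mb>1$, the limit also exceeds one when $\max_j|\xi_j|\le c$ and $|\zeta|$ is large enough. This is a disjoint event of positive probability. By Fatou's lemma, $P(X>r)>1-(1-\alpha)^m$ for some finite $J$. QED.
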